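# The Smallest Gap Between Rényi Capacities of Two Orders: Typical and Worst-Case Asymptotics in the Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sakai and Iwata found sharp bounds between Arimoto's conditional Rényi entropies of two orders. For channels with $n$ equiprobable inputs, one of their bounds gives the smallest gap between Sibson's mutual informations of orders $\alpha<\beta$ when the former equals $R$. In the worst case this gap is of order $n^{-2}$. We determine how much of the bound survives when the input distribution is arbitrary or optimized. For finite alphabets and fixed orders $0<\alpha<\beta\le\infty$, the smallest gap is $(4/n)^{3n/2}\mathrm e^{o(n)}$ as $n\to\infty$ for almost every $R>0$. Its supremum over any nondegenerate compact interval of positive rates is $(4/n)^{n}\mathrm e^{o(n)}$. The same two laws hold for Arimoto's conditional entropies of a uniform random variable given $n$-valued side information, and for the least dispersion of an $n$-input channel of capacity $R$.

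## I. Introduction

Arimoto's conditional Rényi entropy [1] and Sibson's mutual information [2] extend Shannon's measures to families indexed by an order $\gamma$. All alphabets in this paper are finite. For a pair $(X,Y)$ with input distribution $P$ on $\mathcal X$ and channel $W:\mathcal X\to\mathcal Y$, they are

$$H_\gamma(X\mid Y):=\frac{\gamma}{1-\gamma}\ln\mathbb E\big[\|P_{X|Y}(\cdot\mid Y)\|_\gamma\big],$$

$$I_\gamma(P,W):=\frac{\gamma}{\gamma-1}\ln\sum_{y}\Big(\sum_xP(x)W(y\mid x)^\gamma\Big)^{1/\gamma},\tag{1}$$

with the orders $1$ and $\infty$ defined by limits. Gallager's function [3] is $E_0(\rho,P)=\rho I_{1/(1+\rho)}(P,W)$. The Rényi capacity is $C_\gamma(W):=\max_PI_\gamma(P,W)$, so $C_1$ is the Shannon capacity and $C_{1/2}$ is the cutoff rate. If $P$ is uniform, then

$$I_\gamma(P,W)=\ln|\mathcal X|-H_\gamma(X\mid Y).\tag{2}$$

We also use Sibson's identity [2], [4],

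$$I_\gamma(P,W)=\min_QD_\gamma(P_{XY}\,\|\,P\times Q),\tag{3}$$

where $D_\gamma$ is the Rényi divergence. Since $D_\gamma$ is nondecreasing in $\gamma$ [5], so are $I_\gamma$ and $C_\gamma$.

Several sharp inequalities refine this monotonicity. The reverse Fano inequality (see Feder and Merhav [6]) compares the conditional entropies of orders $1$ and $\infty$, and Sason and Verdú [7] replaced the order $1$ by an arbitrary one. Harremoës [8] described the joint range of unconditional Rényi entropies. For uniform binary inputs, the extremal channels for $E_0$ were found in [9], [10]. Sakai and Iwata [11, Theorem 8] proved that, for $\alpha<\beta$ and a given $H_\alpha(X\mid Y)$, the entropy $H_\beta(X\mid Y)$ is largest when the posteriors are uniform on sets of two consecutive sizes. The case $\alpha=1$ is in [12].

By (2), their theorem gives the least value $\Gamma_N(R)$ of $I_\beta-I_\alpha$ for $N$ equiprobable inputs and $I_\alpha=R$. This value is of order $\langle N\mathrm e^{-R}\rangle/N^2$, where $\langle\cdot\rangle$ denotes the distance to the nearest integer (see Lemma 6). Applications to $E_0$ and $I_\gamma$ are pointed out in [11], but (2) requires a uniform input. General properties of $\gamma\mapsto C_\gamma$ are collected by Nakiboğlu [13].

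We ask how far the bound extends beyond (2). Fix $0<\alpha<\beta\le\infty$ and define, with $\inf\emptyset=\infty$,

$$\begin{aligned}
\Delta_n^{I}(R)&:=\inf\{I_\beta(P,W)-I_\alpha(P,W):\ |\mathcal X|\le n,\ I_\alpha(P,W)=R\},\\
\Delta_n^{C}(R)&:=\inf\{C_\beta(W)-C_\alpha(W):\ |\mathcal X|\le n,\ C_\alpha(W)=R\},\\
\Delta_n^{H}(R)&:=\inf\{H_\alpha(X\mid Y)-H_\beta(X\mid Y):\ X\text{ uniform},\ |\mathcal Y|\le n,\ \ln|\mathcal X|-H_\alpha(X\mid Y)=R\}.
\end{aligned}$$

The third quantity stays within the setting of [11]. There the bound $\Gamma_{|\mathcal X|}(R)$ tends to zero as $|\mathcal X|$ grows, and $\Delta_n^H$ is the best replacement that depends on $|\mathcal Y|$ instead. We write $\Delta_n$ for any of the three. The results are arranged as follows.

- Section II constructs the input distributions that we need, and Section III studies the binary matrices underlying channels with a small gap.
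- Section IV bounds $\Delta_n$.
  - Theorem 2 shows that, for large $n$, an alphabet of $n$ letters reproduces the Sakai–Iwata gap $\Gamma_N$ for $N$ as large as $(n/4)^{n/2}\mathrm e^{-o(n)}$.
  - Theorem 3 gives lower bounds, valid for every $n$, in terms of rational approximations to $\mathrm e^R$.
  - Theorem 4, the main result, shows that these bounds match up to factors $\mathrm e^{o(n)}$ at almost every rate and at the worst rate in an interval:

$$\Delta_n(R)=(4/n)^{3n/2}\,\mathrm e^{o(n)}\ \text{ for almost every }R>0,\qquad \sup_{R\in\mathcal J}\Delta_n(R)=(4/n)^{n}\,\mathrm e^{o(n)}.$$

- Section V treats the cutoff rate and the channel dispersion.

Here and below, $\mathcal J\subset(0,\infty)$ is a fixed nondegenerate compact interval. We do not study the largest gap, which is the subject of [11, Theorems 5–7].

The link with binary matrices is classical when the gap is zero. The function $E_0$ is linear exactly when the information density is constant on the support [3, Theorem 5.6.3]. The support then defines a $0/1$ matrix game, whose value is a ratio of determinants [14]. Denominators of such linear programs, and binary systems with very large solutions, are studied in [15]–[20]. Our subject is the size of the gap away from its zeros. This requires two nearby values realized by a *common* input distribution, and a stability estimate that matches the construction. We know of no earlier matching bounds for $\Delta_n$.

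Fix $\varepsilon_0>0$ such that $\mathrm e^{-R}\in[2\varepsilon_0,1-2\varepsilon_0]$ for all $R\in\mathcal J$. Constants in $O(\cdot)$ and $\asymp$, and the meaning of "large $n$", may depend on $\alpha,\beta,\mathcal J,\varepsilon_0$. Put

$$L_n:=\frac{(n+1)^{(n+1)/2}}{2^n}\asymp\sqrt n\,\Big(\frac n4\Big)^{n/2},\qquad N_n:=L_n\exp(-n^{7/8}).\tag{4}$$

By Hadamard's inequality, every $0/1$ matrix of order at most $n$ has determinant at most $L_n$ in modulus. Also $1\le L_n/L_{n-1}\le n$. We use Dirichlet's theorem in the following form: for real $x$ and $L\ge1$, some integer $1\le b\le L$ satisfies $\langle bx\rangle\le1/L$.

## II. Balanced Distributions and Their Properties

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $w(S):=\sum_{j\in S}w_j$.

**Definition 1.** A number $v\in(0,1)$ is a *balanced level* of a distribution $P$ on $\mathcal X$ if there is a random set $\mathsf S\subseteq\mathcal X$ such that $P(\mathsf S)=v$ always, and $\Pr(x\in\mathsf S)=v$ for every $x\in\mathcal X$.

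The balanced levels of the uniform distribution on $N$ letters are the fractions $m/N$, and the extremal pair of [11] uses two consecutive ones. We shall realize any two of them in $[\varepsilon_0,1-\varepsilon_0]$ on far fewer letters. Two auxiliary lemmas are needed. An integer vector is *primitive* if its entries have greatest common divisor one.

**Lemma 1.** *For large $n$, there are $k\le n$, a $(k-1)\times k$ matrix $B$ of rank $k-1$ with entries in $\{0,1\}$, and a primitive vector $\mathbf w\in\mathbb Z^k$ such that*

$$B\mathbf w=\mathbf 0,\qquad\|\mathbf w\|_\infty\ge L_n\exp(-n^{6/7}).$$

For sizes that are powers of two, constructions of comparable strength go back to Håstad [16] and Alon and Vũ [17]. We need all sizes, so a proof is given in the Appendix.

**Lemma 2.** *Take $T$ coins of each value $1,2,4,\dots,2^s$, with total value $M=T(2^{s+1}-1)$. If $c$ is an integer with $3/T\le c/M\le1-3/T$, then some random set of coins always has value $c$ and contains each coin with probability $c/M$.*

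*Proof of Lemma 2:* Put $u=c/M$. For $0\le j\le s+1$, round $uT(2^j-1)$ at random to a neighboring point $Z_j$ of $c+2^j\mathbb Z$, preserving the mean. Then $Z_0=0$, $Z_{s+1}=c$, and $|Z_j-\mathbb EZ_j|<2^j$. The integer $(Z_{j+1}-Z_j)/2^j$ has mean $uT$ and differs from it by less than $3$, so it lies in $[0,T]$. Choose that many coins of value $2^j$ uniformly at random. ∎

**Theorem 1.** *Let $n$ be large, let $1\le N\le N_n$ be an integer, and let $v_1,v_2\in[\varepsilon_0,1-\varepsilon_0]$ be multiples of $1/N$. There is a distribution with positive rational entries, on at most $n-1$ letters, for which both $v_1$ and $v_2$ are balanced levels.*

*Proof of Theorem 1:* Apply Lemma 1 with $n_0=n-\lceil n^{6/7}\ln^2n\rceil$ in place of $n$. Since $L_{n_0}\ge L_nn^{-(n-n_0)}$, we have $\|\mathbf w\|_\infty\ge N_n$. Replacing $N$ by a multiple, we may assume $\|\mathbf w\|_\infty\le N\le2\|\mathbf w\|_\infty$.

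*Step 1: Two properties of $B$.* First, every real vector $\mathbf x\perp\mathbf w$ can be written as

$$\mathbf x=B^{\mathsf T}\mathbf y\quad\text{with}\quad\|\mathbf y\|_1\le k^2\exp(n^{6/7})\,\|\mathbf x\|_\infty.\tag{5}$$

Indeed, the rows of $B$ span $\mathbf w^\perp$. The signed maximal minors of $B$ form a nonzero integer multiple of $\mathbf w$, so some maximal square submatrix has determinant at least $\|\mathbf w\|_\infty$ in modulus. By Cramer's rule, the entries of its inverse are at most $L_{n_0}/\|\mathbf w\|_\infty\le\exp(n^{6/7})$ in modulus. This gives (5).

Second, every integer $0\le f\le N$ can be written as

$$f=\mathbf a\cdot\mathbf w\quad\text{with}\quad\mathbf a\in\mathbb Z^k,\ \ \|\mathbf a\|_\infty\le k+1.\tag{6}$$

This follows by lattice rounding as in [21]. By primitivity, some $\mathbf a'\in\mathbb Z^k$ has $\mathbf a'\cdot\mathbf w=f$. Choose $j$ with $|w_j|=\|\mathbf w\|_\infty$, and write $\mathbf a'=(f/w_j)\mathbf 1_{\{j\}}+B^{\mathsf T}\mathbf y$. Then $\mathbf a=\mathbf a'-B^{\mathsf T}\lfloor\mathbf y\rfloor$ satisfies (6).

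*Step 2: The letters.* Set $K=\lceil\exp(2n^{6/7})\rceil$ and $T=\lceil6/\varepsilon_0\rceil$. Take the least $s$ for which $M:=T(2^{s+1}-1)\ge K^2$.

Put $w_{k+1}=-(w_1+\dots+w_k)$. Let $\bar w_j\in\{1,\dots,N\}$ be congruent to $w_j$ modulo $N$, so that $\sum_{j\le k+1}\bar w_j=hN$ for an integer $h\le k+1$. There are $k+1$ *main letters*, with weights $K\bar w_j$. Define $\Omega=N(Kh+M)$.

Let $f_0=N$. For $i=1,2$, let $f_i\in[0,N)$ be the residue of the integer $v_i\Omega$ modulo $N$. Choose $\mathbf a_0,\mathbf a_1,\mathbf a_2$ for these three numbers by (6). Expanding their positive and negative parts in binary gives a list $\mathcal S$ of $O(\ln n)$ subsets of $\{1,\dots,k\}$ and integers $a_{i,S}$ with

$$\mathbf a_i=\sum_{S\in\mathcal S}a_{i,S}\mathbf 1_S,\qquad\sum_{S\in\mathcal S}|a_{i,S}|\le4(k+1).$$

Append to $\mathcal S$ the supports of the rows of $B$, with coefficients $a_{i,S}=0$. These additional sets have $w(S)=0$.

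Cut the interval $[0,N]$ at the residues modulo $N$ of $f_1$, $f_2$ and all $w(S)$, $S\in\mathcal S$. This gives $l=O(\ln n)$ pieces with positive integer lengths $\mathbf g=(g_1,\dots,g_l)$. For each piece $j$, add the coins of Lemma 2 as letters, where a coin of value $2^t$ has weight $2^tg_j$.

The total weight of all letters is $\Omega$, and their number is

$$k+1+lT(s+1)\le n_0+O(n^{6/7}\ln n)\le n-1.$$

Let $P$ be the vector of weights divided by $\Omega$.

*Step 3: A linear relation.* Let $f$ be an integer whose residue $\bar f\in[0,N)$ is zero or a cut point. Let $\mathbf d(f)\in\mathbb R^l$ be the indicator vector of the pieces to the left of $\bar f$, minus $(\bar f/N)\mathbf 1$. Then

$$\mathbf g\cdot\mathbf d(f)=0,\qquad\|\mathbf d(f)\|_\infty\le1,\qquad\mathbf d(f)+(f/N)\mathbf 1\in\mathbb Z^l,\tag{7}$$

and $\mathbf d(f)=\mathbf 0$ when $N$ divides $f$. Since $f_i=\sum_Sa_{i,S}w(S)$, the vectors

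$$\mathbf z_i:=\mathbf d(f_i)-\sum_Sa_{i,S}\,\mathbf d(w(S)),\qquad i=0,1,2,$$

are integral. They are orthogonal to $\mathbf g$, and their entries are $O(k)$.

Fix $i\in\{1,2\}$ and put $\varphi=f_i/N$. The vector $\mathbf a_i-\varphi\mathbf a_0$ is orthogonal to $\mathbf w$. Subtract its representation (5) from its representation $\sum_S(a_{i,S}-\varphi a_{0,S})\mathbf 1_S$. As $\mathbf d(w(S))=\mathbf 0$ for the rows of $B$, we obtain real numbers $\mu_S$ with

$$\sum_S\mu_S\mathbf 1_S=\mathbf 0,\qquad\sum_S\mu_S\,\mathbf d(w(S))=\mathbf d(f_i)-\mathbf z_i+\varphi\mathbf z_0,\qquad\sum_S|\mu_S|\le\varepsilon_0K.\tag{8}$$

*Step 4: The random set.* Let $\mathcal M=\{1,\dots,k+1\}$ and $\sigma_\pm=K^{-1}\sum_S\max\{\pm\mu_S,0\}$. Draw a pair $(\mathsf S,\mathbf D)$ that equals

- $(S,\ \mathbf d(w(S)))$ with probability $\mu_S/K$, for each $S$ with $\mu_S>0$;
- $(\mathcal M\setminus S,\ -\mathbf d(w(S)))$ with probability $|\mu_S|/K$, for each $S$ with $\mu_S<0$;
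- $(\mathcal M,\mathbf 0)$ with probability $v_i-\sigma_-$;
- $(\emptyset,\mathbf 0)$ with probability $1-v_i-\sigma_+$.

By (8), these probabilities are nonnegative, and every main letter lies in $\mathsf S$ with probability $v_i$. In all four cases, $\mathbf g\cdot\mathbf D=0$ and $\mathbf D+(\bar w(\mathsf S)/N)\mathbf 1\in\mathbb Z^l$.

Let $\zeta\in\{0,1\}$ have mean $\varphi$, and define

$$\mathbf c:=\frac{v_i\Omega-K\bar w(\mathsf S)}{N}\,\mathbf 1+\mathbf d(f_i)-K\mathbf D-\mathbf z_i+\zeta\mathbf z_0.$$

By (7) and (8), this vector is integral and satisfies

$$\mathbf g\cdot\mathbf c=v_i\Omega-K\bar w(\mathsf S),\qquad\mathbb E\mathbf c=v_iM\mathbf 1,\qquad\|\mathbf c-v_iM\mathbf 1\|_\infty=O(Kk)\le\varepsilon_0M/2.$$

Given $(\mathsf S,\mathbf c)$, Lemma 2 therefore selects coins of total value $c_j$ for each piece $j$. These coins together with $\mathsf S$ have weight exactly $v_i\Omega$. Each coin of piece $j$ is selected with probability $\mathbb Ec_j/M=v_i$. Hence $v_i$ is a balanced level of $P$. ∎

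## III. Nearly Flat Binary Matrices

We now show that a small gap forces $\mathrm e^R$ to be close to a fraction with a bounded denominator.

**Definition 2.** Let $A$ be a $0/1$ matrix. Let $\mathbf p$ and $\mathbf q$ be nonnegative vectors indexed by its rows and columns, each with sum $\lambda\ge1$. Put $\boldsymbol\xi=A\mathbf q-\mathbf 1$ and $\boldsymbol\eta=A^{\mathsf T}\mathbf p-\mathbf 1$. The triple $(A,\mathbf p,\mathbf q)$ is *$\kappa$-flat with mass $\lambda$* if

$$\sum_xp_x\xi_x^2+\sum_yq_y\eta_y^2+|\mathbf p^{\mathsf T}A\mathbf q-\lambda|\le\kappa.\tag{9}$$

**Lemma 3.** *Suppose that $I_\alpha(P,W)=R\in\mathcal J$ and $I_\beta(P,W)=R+\varepsilon$ with $\varepsilon\le1$. Then there is an $O(\varepsilon)$-flat triple with mass $\mathrm e^R$ whose matrix has at most $|\mathcal X|$ rows and $|\mathcal Y|$ columns. The implied constant does not depend on the alphabets.*

*Proof of Lemma 3:* Discard inputs and outputs of probability zero. Fix orders $r,s\ne1$ with $\alpha<r<s<\beta$. Let $Q(y)$ be the distribution proportional to $(\sum_xP(x)W(y\mid x)^s)^{1/s}$, and set

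$$v=\mathrm e^{-I_s(P,W)},\qquad U(x,y)=v\,\frac{W(y\mid x)}{Q(y)}.$$

By (1), for all $x$ and $y$,

$$\sum_{y'}Q(y')U(x,y')=v,\qquad\sum_{x'}P(x')U(x',y)^s=v.\tag{10}$$

Take expectations under $P\times Q$, and abbreviate $D_\gamma=D_\gamma(P_{XY}\|P\times Q)$. Identity (3) and monotonicity give

$$R\le I_r\le D_r\le D_s=I_s\le R+\varepsilon.$$

Hence $\mathbb EU^r=v\,\mathrm e^{(r-1)(D_r-I_s)}=v+O(\varepsilon)$.

The function

$$\phi(u)=u^r-\frac{s-r}{s-1}\,u-\frac{r-1}{s-1}\,u^s$$

satisfies $\phi(1)=\phi'(1)=0$. By Descartes' rule of signs for real exponents, it has at most two positive zeros counted with multiplicity. Thus $\phi''(1)\neq0$, and $\phi$ has one strict sign on $(0,\infty)\setminus\{1\}$. By (10), $\mathbb E|\phi(U)|=|\mathbb EU^r-v|=O(\varepsilon)$.

Let $\psi(u)=(u-1)^2$ on $[1/2,2]$, and $\psi(u)=u+u^s$ elsewhere on $[0,\infty)$. Comparing the two functions near $0$, $1$ and $\infty$ shows that $\psi=O(|\phi|)$. So $\mathbb E\psi(U)=O(\varepsilon)$.

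Let $A(x,y)=1$ if $U(x,y)\ge1/2$, and $A(x,y)=0$ otherwise. Pointwise,

$$|A-U|+|A-U^s|=O\big(\sqrt{\psi(U)}+\psi(U)\big),\qquad\Big|A-\frac{sU-U^s}{s-1}\Big|=O(\psi(U)).\tag{11}$$

The second estimate uses that $(su-u^s)/(s-1)$ has value $1$ and derivative $0$ at $u=1$.

Put $\psi_x=\sum_yQ(y)\psi(U(x,y))$. The number $\sum_yQ(y)A(x,y)-v$ is at most $1$ in modulus. By (10), (11) and Jensen's inequality, it is also $O(\sqrt{\psi_x}+\psi_x)$. It is therefore $O(\sqrt{\psi_x})$. The same argument applies to columns, with $U^s$ in place of $U$. Together with the second estimate in (11), this gives

$$\sum_xP(x)\Big(\sum_yQ(y)A(x,y)-v\Big)^2+\sum_yQ(y)\Big(\sum_xP(x)A(x,y)-v\Big)^2+|\mathbb EA-v|=O(\varepsilon).$$

Since $\mathrm e^Rv=1+O(\varepsilon)$, the vectors $\mathbf p=\mathrm e^RP$ and $\mathbf q=\mathrm e^RQ$ satisfy (9) with $\kappa=O(\varepsilon)$. ∎

The next two lemmas extract fractions from a flat triple. The first will govern the worst rate and the second a typical rate.

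**Lemma 4.** *If $(A,\mathbf p,\mathbf q)$ is $\kappa$-flat with mass $\lambda$ and $\operatorname{rank}A\le n$, then some integer $1\le b\le L_n$ satisfies $\langle b\lambda\rangle/b\le\sqrt{2\lambda\kappa}$.*

*Proof of Lemma 4:* For $\mathbf z\ge\mathbf 0$, define

$$\Phi(\mathbf z)=\sum_xp_x|(A\mathbf z)_x-1|+\sum_y|\eta_y|z_y.$$

The identity $\mathbf 1^{\mathsf T}\mathbf z-\lambda=\mathbf p^{\mathsf T}(A\mathbf z-\mathbf 1)-\boldsymbol\eta^{\mathsf T}\mathbf z$ gives $|\mathbf 1^{\mathsf T}\mathbf z-\lambda|\le\Phi(\mathbf z)$. The Cauchy–Schwarz inequality gives $\Phi(\mathbf q)\le\sqrt{2\lambda\kappa}$.

Minimizing $\Phi$ is a linear program in standard form, with constraint matrix $[A,\ I,\ -I]$ and right-hand side $\mathbf 1$. It has a basic optimal solution $\mathbf z$. The modulus $b$ of the determinant of its basis is either $1$ or the modulus of a nonzero minor of $A$, so $b\le L_n$. By Cramer's rule, $b\,\mathbf 1^{\mathsf T}\mathbf z$ is an integer. ∎

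**Lemma 5.** *Under the assumptions of Lemma 4, some integer $1\le b\le L_n$ satisfies*

$$\langle b\lambda\rangle\le16n^2L_n\,\kappa^{2/3}.$$

The proof first deletes rows and columns with large errors, as in the passage from approximate to well-supported equilibria [22]. Integrality then makes all first-order errors cancel.

*Proof of Lemma 5:* It suffices to treat $\kappa>0$. Put $\tau=\kappa^{1/3}$. If $\tau\ge1/(4nL_n)$, the claim follows from Dirichlet's theorem. Assume therefore that $\tau<1/(4nL_n)$.

Let $\hat{\mathbf p}$ be the part of $\mathbf p$ on rows with $|\xi_x|>\tau$, and let $\hat{\mathbf q}$ be the part of $\mathbf q$ on columns with $|\eta_y|>\tau$. By (9),

$$\|\hat{\mathbf p}\|_1+\|\hat{\mathbf q}\|_1\le\tau,\qquad|\hat{\mathbf p}^{\mathsf T}\boldsymbol\xi|+|\hat{\mathbf q}^{\mathsf T}\boldsymbol\eta|\le\tau^2.$$

Delete these rows and columns to obtain $(A',\mathbf p',\mathbf q')$. The new errors $\boldsymbol\xi'=A'\mathbf q'-\mathbf 1$ and $\boldsymbol\eta'=A'^{\mathsf T}\mathbf p'-\mathbf 1$ have entries at most $2\tau$ in modulus. Some row remains because $\tau<\lambda$, and hence $A'\ne0$.

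Define $\Lambda=\mathbf 1^{\mathsf T}\mathbf p'+\mathbf 1^{\mathsf T}\mathbf q'-\mathbf p'^{\mathsf T}A'\mathbf q'$. Expanding gives

$$\Lambda=2\lambda-\mathbf p^{\mathsf T}A\mathbf q+\hat{\mathbf p}^{\mathsf T}\boldsymbol\xi+\hat{\mathbf q}^{\mathsf T}\boldsymbol\eta-\hat{\mathbf p}^{\mathsf T}A\hat{\mathbf q},\qquad\text{so}\qquad|\Lambda-\lambda|\le3\tau^2.\tag{12}$$

Let $F=A'_{IJ}$ be a nonsingular submatrix of maximal order, and put $b=|\det F|\le L_n$. Then $A'=A'_{\cdot J}F^{-1}A'_{I\cdot}$. By Cramer's rule, all entries of $F^{-1}$, $A'_{\cdot J}F^{-1}$ and $F^{-1}A'_{I\cdot}$ are multiples of $1/b$ of modulus at most $L_n/b$. Now

$$\mathbf 1+\boldsymbol\xi'=A'\mathbf q'=A'_{\cdot J}F^{-1}(\mathbf 1+\boldsymbol\xi'_I).$$

Thus every entry of $A'_{\cdot J}F^{-1}\mathbf 1-\mathbf 1$ has modulus at most $2\tau(n+1)L_n/b<1/b$. Being a multiple of $1/b$, it is zero. The same argument applies to the transpose.

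Consequently the vectors $\mathbf q_0=F^{-1}\mathbf 1$ and $\mathbf p_0=(F^{-1})^{\mathsf T}\mathbf 1$, extended by zeros, satisfy $A'\mathbf q_0=\mathbf 1$ and $A'^{\mathsf T}\mathbf p_0=\mathbf 1$ exactly. They need not be nonnegative. It follows that

$$\mathbf 1^{\mathsf T}F^{-1}\mathbf 1-\Lambda=(\mathbf p'-\mathbf p_0)^{\mathsf T}A'(\mathbf q'-\mathbf q_0)=\boldsymbol\eta_J'^{\mathsf T}F^{-1}\boldsymbol\xi'_I.$$

The right-hand side is at most $4n^2\tau^2L_n/b$ in modulus, and $b\,\mathbf 1^{\mathsf T}F^{-1}\mathbf 1$ is an integer. With (12), we get $\langle b\lambda\rangle\le(4n^2+3)L_n\tau^2$. ∎

## IV. Bounds on the Smallest Gap

### A. Upper Bounds from Balanced Distributions

We first write down the Sakai–Iwata gap. Let $\theta(\gamma)=1/\gamma-1$, with $\theta(\infty)=-1$. For $R\in\mathcal J$ and an integer $N\ge1/\varepsilon_0$, put

$$v=\mathrm e^{-R},\qquad v_1=\lfloor Nv\rfloor/N,\qquad v_2=v_1+1/N.$$

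Both $v_1$ and $v_2$ lie in $[\varepsilon_0,1-\varepsilon_0]$. For a probability vector $(t_1,t_2)$, let

$$G(\theta)=\frac1\theta\ln\big(t_1v_1^\theta+t_2v_2^\theta\big),$$

extended continuously to $\theta=0$. Choose $(t_1,t_2)$ so that $G(\theta(\alpha))=-R$. Then

$$\Gamma_N(R):=G(\theta(\alpha))-G(\theta(\beta))\tag{13}$$

is the gap of the extremal pair in [11, Theorem 8]. The proofs of our theorems use (13) only as a definition.

**Lemma 6.** *Uniformly in $R\in\mathcal J$ and $N\ge1/\varepsilon_0$,*

$$\Gamma_N(R)\asymp t_1t_2\ln^2(v_2/v_1)\asymp\langle Nv\rangle/N^2.$$

*Proof of Lemma 6:* Let $\Psi(\theta)=\theta G(\theta)$. Then

$$G'(\theta)=\int_0^1u\,\Psi''(u\theta)\,\mathrm du,\qquad\Psi''(\theta)=\frac{t_1t_2(v_1v_2)^\theta}{(t_1v_1^\theta+t_2v_2^\theta)^2}\ln^2\frac{v_2}{v_1}.$$

Integration over the bounded interval $[\theta(\beta),\theta(\alpha)]$ gives the first estimate. Apply the mean value theorem to $x^{\theta(\alpha)}$, or to $\ln x$ if $\alpha=1$. It gives $t_2\asymp N(v-v_1)$ and $t_1\asymp N(v_2-v)$, and the second estimate follows. ∎

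**Theorem 2.** *For large $n$, every $R\in\mathcal J$, and every integer $N$ with $1/\varepsilon_0\le N\le N_n$,*

$$\Delta_n(R)\le\Gamma_N(R).$$

*Proof of Theorem 2:* Take $P$ from Theorem 1, and let $\pi_i$ be the law of the random set at level $v_i$. The outputs are the pairs $y=(i,S)$ with $\pi_i(S)>0$. Put

$$q_{(i,S)}=t_i\pi_i(S)/v_i,\qquad W((i,S)\mid x)=q_{(i,S)}\mathbf 1_S(x).\tag{14}$$

By Definition 1,

$$\sum_{i,S}q_{(i,S)}\mathbf 1_S=\mathbf 1,\qquad\sum_Sq_{(i,S)}=t_i/v_i\quad(i=1,2).\tag{15}$$

In particular, $W$ is a channel. For any input distribution $P'$ and $\gamma\notin\{1,\infty\}$,

$$I_\gamma(P',W)=\frac{\gamma}{\gamma-1}\ln\sum_{i,S}q_{(i,S)}P'(S)^{1/\gamma}.\tag{16}$$

For $P'=P$, this equals $-G(\theta(\gamma))$ by (15). For every $P'$, the mean of $P'(S)$ under $\pi_i$ is $v_i$. Jensen's inequality therefore shows that $P$ maximizes (16), both for $\gamma<1$ and for $\gamma>1$. Passing to limits,

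$$C_\gamma(W)=I_\gamma(P,W)=-G(\theta(\gamma))\qquad\text{for all }\gamma\in(0,\infty].$$

This proves the claim for $\Delta_n^I$ and $\Delta_n^C$.

For $\Delta_n^H$, note that the equation for $i=2$ in (15) follows from the other equations by taking the inner product with $P$. So (15) amounts to at most $n$ linear equations. By Carathéodory's theorem, it has a nonnegative solution with at most $n$ nonzero entries. The corresponding channel has at most $n$ outputs and, by (16), the same values $I_\gamma(P,W)$. Since $P$ is rational, each input can be split into identical copies so that all inputs become equiprobable. This does not change (1), and (2) gives the claim. ∎

### B. Lower Bounds from Nearly Flat Matrices

**Theorem 3.** *There is $c>0$, depending only on $\alpha,\beta,\mathcal J$, such that for every $n\ge1$ and $R\in\mathcal J$,*

$$\Delta_n(R)\ge c\min_{1\le b\le L_n}\Big(\frac{\langle b\,\mathrm e^R\rangle}{b}\Big)^2,\tag{17}$$

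$$\Delta_n(R)\ge\frac{c}{n^3}\min_{1\le b\le L_n}\Big(\frac{\langle b\,\mathrm e^R\rangle}{L_n}\Big)^{3/2},\tag{18}$$

*where the minima are over integers $b$.*

*Proof of Theorem 3:* Consider $(P,W)$ with $I_\alpha(P,W)=R$ and $\min\{|\mathcal X|,|\mathcal Y|\}\le n$, and put $\varepsilon=I_\beta(P,W)-R$. If $\varepsilon>1$, it exceeds both right-hand sides whenever $c\le1$. Otherwise Lemma 3 gives an $O(\varepsilon)$-flat triple with mass $\mathrm e^R$ and rank at most $n$. Lemmas 4 and 5 then bound $\varepsilon$ from below as in (17) and (18).

This covers $\Delta_n^I$ and, by (2), also $\Delta_n^H$. If $P$ attains $C_\alpha(W)$, then $C_\beta(W)-C_\alpha(W)\ge I_\beta(P,W)-I_\alpha(P,W)$. Hence $\Delta_n^C\ge\Delta_n^I$. ∎

Theorems 2 and 3 show that $\Delta_n(R)$ vanishes for large $n$ if $\mathrm e^R$ is rational, and is positive for every $n$ otherwise. In the latter case, Theorem 3 improves [11, Theorem 8] for uniform $X$ and $|\mathcal Y|\le n$, once $|\mathcal X|$ is sufficiently large.

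### C. Typical and Worst-Case Asymptotics

Call a rate $R>0$ *typical* if

$$\inf_{b\in\mathbb N}\ b\ln^2(2b)\,\langle b\,\mathrm e^R\rangle>0.\tag{19}$$

By the Borel–Cantelli lemma, Lebesgue-almost every rate is typical. Half a bit, $R=\ln\sqrt2$, is typical because $\sqrt2$ has bounded partial quotients. One nat is typical because the partial quotients of $\mathrm e$ grow at most linearly.

**Theorem 4.** *Fix $0<\alpha<\beta\le\infty$, and let $\Delta_n$ be any of $\Delta_n^I,\Delta_n^C,\Delta_n^H$. For every typical rate $R$, as $n\to\infty$,*

$$\Delta_n(R)=\Big(\frac4n\Big)^{3n/2}\exp\big(O(n^{7/8})\big),\tag{20}$$

*where the implied constant may depend on $R$. For every nondegenerate compact interval $\mathcal J\subset(0,\infty)$,*

$$\sup_{R\in\mathcal J}\Delta_n(R)=\Big(\frac4n\Big)^{n}\exp\big(O(n^{7/8})\big).\tag{21}$$

*Proof of Theorem 4:* Let $R$ be typical, and choose $\mathcal J$ containing it. Below, $c_1,c_2,c_3$ are positive constants that may depend on $R$. By (18) and (19),

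$$\Delta_n(R)\ge\frac{c_1}{n^3L_n^3\ln^3(2L_n)}.$$

For the upper bound, put $v=\mathrm e^{-R}$, and let $m$ be the integer nearest to $Nv$. If $m=0$, then $\langle Nv\rangle\ge v$. Otherwise $1\le m\le N$ and $\langle Nv\rangle=v|N-m\mathrm e^R|\ge v\langle m\mathrm e^R\rangle$. Thus (19) gives

$$\langle Nv\rangle\ge\frac{c_2}{N\ln^2(2N)}\qquad\text{for all }N\in\mathbb N.\tag{22}$$

By Dirichlet's theorem, some $1\le N\le N_n$ has $\langle Nv\rangle\le1/N_n$. By (22), this $N$ is at least $c_2N_n/\ln^2(2N_n)$, which exceeds $1/\varepsilon_0$ for large $n$. Theorem 2 and Lemma 6 yield

$$\Delta_n(R)\le\frac{c_3\ln^4(2N_n)}{N_n^3}.$$

With (4), the two bounds prove (20).

For (21), the choice $N=\lfloor N_n\rfloor$ in Theorem 2 gives $\Delta_n(R)=O(N_n^{-2})$ throughout $\mathcal J$. Conversely, fix positive integers $a_0,b_0$ with $\ln(a_0/b_0)$ in the interior of $\mathcal J$, and define $R_n$ by

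$$\mathrm e^{R_n}=\frac{a_0}{b_0}+\frac1{2b_0L_n}.$$

For large $n$, we have $R_n\in\mathcal J$. A fraction with denominator at most $L_n$ either equals $a_0/b_0$ or differs from it by at least $1/(b_0L_n)$. In both cases, its distance from $\mathrm e^{R_n}$ is at least $1/(2b_0L_n)$. By (17), $\Delta_n(R_n)\ge c/(2b_0L_n)^2$, and (21) follows from (4). ∎

We do not claim that Theorems 2 and 3 match at every individual rate that violates (19).

## V. Applications

### A. Capacity and Cutoff Rate

With $(\alpha,\beta)=(1/2,1)$, Theorem 4 tells how many inputs are needed to bring the capacity close to a prescribed cutoff rate.

**Corollary 1.** *Let $R$ be typical. As $\varepsilon\downarrow0$, the least number of inputs of a channel with cutoff rate $R$ and capacity at most $R+\varepsilon$ is*

$$\Big(\frac23+o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*If both quantities are instead evaluated at the uniform input, at least $\varepsilon^{-1/3+o(1)}$ inputs are needed.*

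*Proof of Corollary 1:* The sequence $\Delta_n^C(R)$ is positive and nonincreasing. By (20), $\ln(1/\Delta_n^C(R))\sim\frac32n\ln n$, and inverting this relation gives the first claim. For $N\ge1/\varepsilon_0$ equiprobable inputs, the gap is at least $\Gamma_N(R)$ by [11, Theorem 8]. Lemma 6 and (22) bound this below by a constant times $N^{-3}\ln^{-2}(2N)$. Smaller $N$ are excluded for small $\varepsilon$ by Theorem 3. ∎

### B. Channel Dispersion

Let $V(W)$ be the least variance of the information density $\ln(W(Y\mid X)/P_Y(Y))$ over the capacity-achieving inputs. This is the channel dispersion for error probabilities below one half [23]. Define

$$V_n(R):=\inf\{V(W):\ |\mathcal X|\le n,\ C_1(W)=R\}.$$

**Corollary 2.** *Both statements of Theorem 4 hold with $V_n$ in place of $\Delta_n$.*

*Proof of Corollary 2:* Use the channel (14) with $\alpha=1$. Under its capacity-achieving input $P$, the information density equals $-\ln v_i$ with probability $t_i$. Its variance is $t_1t_2\ln^2(v_2/v_1)$. By Lemma 6, $V_n(R)=O(\langle N\mathrm e^{-R}\rangle/N^2)$ in the range of Theorem 2.

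For the lower bounds, let $P$ achieve the capacity $R$ with variance $V\le1$. Discard letters of probability zero, and put $Q=P_Y$, $v=\mathrm e^{-R}$ and $U=vW/Q$. Then (10) holds with $s=1$. Under $P\times Q$, we also have

$$\mathbb E[U\ln U]=0,\qquad\mathbb E[U\ln^2U]=vV.$$

Let $\psi(u)=(u-1)^2$ on $[1/2,2]$ and $\psi(u)=u+u|\ln u|$ elsewhere. Then $\psi(u)=O(u\ln^2u)$, so $\mathbb E\psi(U)=O(V)$. With $A$ defined as in the proof of Lemma 3,

$$|A-U|\le\sqrt{\psi(U)}+\psi(U),\qquad|A-(U-U\ln U)|=O(\psi(U)).$$

These estimates replace (11), and the rest of that proof gives an $O(V)$-flat triple with mass $\mathrm e^R$. By Lemmas 4 and 5, the bounds (17) and (18) hold for $V_n$. The proof of Theorem 4 used only these two bounds and the upper bound just obtained. ∎

## Appendix: Proof of Lemma 1

*Step 1: A large determinant with few nontrivial invariant factors.* By Ingham's theorem [24], the interval $[x-x^{2/3},x]$ contains a prime for all large $x$. Choose a prime $\ell$ with

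$$n-2n^{5/6}\ln^4n\le\ell\le n-n^{5/6}\ln^4n.$$

Let $E_*$ be the Paley matrix, whose $(i,j)$ entry is $1$ if $i-j$ is a nonzero square modulo $\ell$, and $0$ otherwise. It is circulant, hence normal. By the evaluation of Gauss sums, all its eigenvalues have modulus at least $(\sqrt\ell-1)/2$.

Flip each entry independently with probability $\delta=\ell^{-2/3}$, and call the result $E$. By the Chernoff bound, with probability $1-o(1)$ every row and column contains at most $2\ell^{1/3}$ flips. Then $E-E_*$ has operator norm at most $2\ell^{1/3}$, and

$$|\det E|\ge\Big(\frac{\sqrt\ell-1}2-2\ell^{1/3}\Big)^{\ell}\ge L_n\exp\big(-O(n^{5/6}\ln^5n)\big)\ge L_n\exp(-n^{6/7}).\tag{23}$$

Let $r_0=\lceil\ell^{5/6}\ln\ell\rceil$, and let $p$ be a prime. We bound the rank modulo $p$ by Odlyzko's argument [25]. In a subspace of $\mathbb F_p^\ell$ of codimension at least $r_0$, some $r_0$ coordinates are determined by the others. A given row of $E$ therefore lies in that subspace with probability at most $(1-\delta)^{r_0}$. If $E$ has rank at most $\ell-r_0$ modulo $p$, then some $r_0$ rows lie in the span of the others. This has probability at most

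$$\binom{\ell}{r_0}(1-\delta)^{r_0^2}\le2^\ell\exp(-\ell\ln^2\ell).$$

The sum over all primes $p\le\ell^\ell$ is $o(1)$, and larger primes cannot divide a nonzero $\det E$. So we may fix $E$ that satisfies (23) and has corank less than $r_0$ modulo every prime. Its Smith normal form, after reordering, is

$$E=Z_1\operatorname{diag}(d_1,\dots,d_r,1,\dots,1)\,Z_2,$$

where $Z_1,Z_2$ are unimodular, $1\le r<r_0$, each $d_i\ge2$, and $d_1\cdots d_r=|\det E|$.

*Step 2: A system with a large primitive solution.* Let $\mathbf t_i$ be the coordinatewise fractional part of the $i$th column of $Z_2^{-1}/d_i$. Let $\mathbf s_i^{\mathsf T}$ be the fractional part of the $i$th row of $Z_1^{-1}/d_i$. Then $E\mathbf t_i$ and $\mathbf s_i^{\mathsf T}E$ have integer entries in $[0,\ell]$, and

$$\mathbf s_i^{\mathsf T}E\mathbf t_j=m_{ij}+\frac{\delta_{ij}}{d_i}$$

with integers $0\le m_{ij}\le\ell^2$, where $\delta_{ij}$ is the Kronecker symbol. Consider the following $\ell+r-1$ equations with integer coefficients, in the unknowns $\mathbf x\in\mathbb R^\ell$ and $\mathbf y\in\mathbb R^r$:

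$$E\mathbf x=\sum_{j=1}^ry_jE\mathbf t_j,\qquad\mathbf s_i^{\mathsf T}E\mathbf x-\sum_{j=1}^rm_{ij}y_j=y_{i-1}\quad(2\le i\le r).\tag{24}$$

The first group says that $\mathbf x=\sum_jy_j\mathbf t_j$. It implies

$$\mathbf s_i^{\mathsf T}E\mathbf x-\sum_jm_{ij}y_j=y_i/d_i\qquad(1\le i\le r),\tag{25}$$

so the second group says that $y_i=d_iy_{i-1}$. Thus the solution space is one-dimensional. In a nonzero integer solution, $y_1/d_1$ is a nonzero integer by (25). Hence $|y_r|\ge d_1\cdots d_r=|\det E|$.

*Step 3: Reduction to binary coefficients.* Move all terms of (24) to the left. Expand the coefficients of $\mathbf s_i^{\mathsf T}E\mathbf x$ in binary, so that this form equals $\sum_h2^hx(S_{ih})$. Introduce unknowns $u_{ih}$ with the equations $u_{ih}+x(S_{ih})=0$, and substitute them. Every coefficient outside $\{0,1\}$ now multiplies one of the $O(r\ln\ell)$ unknowns $y_j,u_{ih}$, and has modulus at most $\ell^2+1$.

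For such an unknown $z$, the equations

$$z'+z=0,\qquad z''+z=0,\qquad z'''+z'+z''=0$$

create unknowns equal to $-z$ and $2z$. Repeating this $O(\ln\ell)$ times creates $\pm2^hz$ for all $2^h\le\ell^2+1$. Each multiple of $z$ in the system can then be replaced by a sum of distinct unknowns.

The resulting system has coefficients in $\{0,1\}$ and $k=\ell+O(r\ln^2\ell)\le n$ unknowns. Each new unknown came with one equation that determines it from earlier ones. So there are $k-1$ equations, and the solution space is still one-dimensional. A primitive solution $\mathbf w$ restricts to a nonzero integer solution of (24). Therefore $\|\mathbf w\|_\infty\ge|\det E|$, and (23) gives the lemma. ∎
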